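# When Can Pre-training Replace Unlabeled Data? A Tight Characterization of Functional Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised methods reduce the need for labels by fitting an auxiliary task on unlabeled data. Their analyses usually rely on assumptions that link the auxiliary task to the prediction task. We ask what a near-optimal auxiliary loss guarantees without such assumptions, taking an arbitrary semi-supervised learner as the benchmark. The answer is governed by the *likelihood content* $\kappa$ of the task: the largest multiple of Shannon entropy that can be subtracted from its optimal loss while keeping that function concave. Any model within $\gamma$ of the optimal loss can replace the $n$ unlabeled examples of any learner, on any prediction task, at a cost of $\epsilon$ in error and $n\gamma/(2\kappa\epsilon^2)$ additional labels. For every auxiliary task we show that $\kappa$ is the right constant up to an absolute factor, and that the whole rate is tight when inputs may carry a context tag. Model classes of polynomial capacity suffice, even if they cannot represent the data. In contrast, no efficient black-box loss, whether pointwise or computed on batches of a fixed size, has such a guarantee. We apply the theory to auto-encoders and to masked self-supervision, where $\kappa$ is a minimum cut for large alphabets.

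## 1 Introduction

A common way to save labels is to first train a model on an auxiliary task, such as reconstructing an input or predicting its hidden parts. Garg and Liang [12] gave a common description of these methods, called *functional regularization*: the auxiliary task penalizes a representation through a learnable function. Extending Balcan and Blum [2], they bounded the number of labels by the size of the set of representations with small penalty.

Their work was motivated by two questions: under what conditions an auxiliary task helps, and how many labels it saves. Their bounds give sufficient conditions, which must be checked for each data model. The bounds do not say whether a given auxiliary task extracts all that the unlabeled data can offer, or which property of the task decides this.

In this paper we answer both questions in the distribution-free setting. We compare a learner that holds only a pre-trained model with an *arbitrary* semi-supervised learner that holds $n$ unlabeled examples. The latter may exploit clusters, margins, manifolds or any other structure. About the model we know only that its auxiliary loss is within $\gamma$ of optimal.

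Our main contribution is to show that a single number $\kappa$, defined for every auxiliary task, determines the outcome. In the setting made precise in Section 4, the number of additional labels needed to come within $\epsilon$ of every benchmark is

$$
\Theta\Big(\min\Big\{n,\ \frac{n\gamma}{\kappa\,\epsilon^2}\Big\}\Big). \tag{1}
$$

The reason is that every auxiliary loss contains $\kappa$ units of log-likelihood, even when its models are not probabilistic. In the worst case, the rest of the loss is of no further use.

We then study bounded resources. The guarantee survives in a model class of polynomial capacity, with no realizability assumption. It does not survive a restriction to efficient black-box computation, however the loss is designed. Finally, we compute $\kappa$ for the standard tasks, and show that next-token prediction regains an efficient guarantee whenever its loss levels off with model size. We first discuss related work and formulate the problem. The general results and the examples follow, with proofs in the appendices.

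## 2 Related Work

Downstream guarantees for pre-training have been proved under conditional independence [16], cluster structure of augmentations [14], tasks expressible by sentence completion [18], and informative latent variable models [13]. Fukuchi et al. [11] give a structural condition under which larger pre-trained models need fewer labels. Our bounds assume no relation between the inputs and the labels, and they cover every pointwise auxiliary loss.

Two recent papers study when masked log loss controls the joint distribution. For prediction of the entire masked block, Cai and Shi [4] show that distribution-free control of KL divergence holds exactly when the full mask has positive probability. Zhang et al. [24] obtain sharp coding bounds for permutation-invariant single-token masks, using secret sharing for their lower bounds. We use that tool too. Our cut formula covers arbitrary mask distributions and recovers the KL constants of both settings. These papers concern distribution recovery from excess loss over the true conditionals. We study label complexity for general losses, including in restricted model classes.

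The curvature of a loss relative to log loss is known from online prediction. Mixability bounds it from above [22]. For smooth binary losses, $\kappa$ corresponds to Vovk's fundamentality constant [23], which bounds it from below. Its role in label complexity is, to our knowledge, new.

Alvarez-Melis et al. [1] and Cao and Vempala [5] turn distinguishers into improvements of next-token loss, in the spirit of the regularity lemma of [20]. Błasiok et al. [3] use the related principle that a near-minimizer admits no small correction. We carry these ideas to arbitrary losses and to tests on $n$ samples. We also use exponential weights [6], Assouad's method [21], the enumeration of labelings of Hopkins et al. [9], and a birthday argument as in Dughmi and Pour [7]. Our separation between batch sizes is analogous to the hierarchy of $k$-wise statistical queries [8], although the model and the proof differ.

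## 3 Problem Formulation

Let $\mathcal X$ and $\mathcal Y$ be finite input and label spaces, with $|\mathcal X|\ge2$. Unlabeled data come from a distribution $P$ on $\mathcal X$. Labeled data come from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, whose marginal $\mathcal D_X$ may differ from $P$. The prediction loss takes values in $[0,1]$. We write $H$ for Shannon entropy in nats.

As in [12], an auxiliary task consists of representations $h$, regularization functions $g$, and a regularization loss $L_r(h,g;x)\in[0,\infty)$. We call $q=(h,g)$ a *model* and put

$$
L_r(q;P)=\mathbb E_{x\sim P}L_r(q;x),\qquad \Phi(P)=\inf_q L_r(q;P).
$$

The model $q$ is *$\gamma$-optimal for $P$* if $L_r(q;P)\le\Phi(P)+\gamma$. We admit random mixtures of models and their limits as models, so that

$$
\mathcal V=\{v\in\mathbb R^{\mathcal X}: v\ge L_r(q;\cdot)\text{ for some }q\}
$$

is closed and convex. This convention does not change $\Phi$.

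An *$(n,m)$-learner* $A$ maps $n$ unlabeled and $m$ labeled examples to a predictor. Its expected prediction loss on independent samples is $\mathrm{err}(A;P,\mathcal D)$. A *downstream learner* $B$ receives a model $q$ and labeled examples, but no unlabeled examples. Its expected prediction loss is $\mathrm{err}(B;q,\mathcal D)$. Both may be randomized. The model is always chosen independently of the labeled examples.

## 4 Likelihood Content: A Characterization of Auxiliary Tasks

The function $\Phi$ is an infimum of linear functions, so it is concave. Where it is nearly flat, one model is nearly optimal for many distributions and cannot tell them apart. How well samples tell distributions apart is measured by the curvature of $H$. This suggests comparing the two.

**Definition 1.** The *likelihood content* of an auxiliary task is

$$
\kappa=\max\{c\ge0:\ \Phi-cH\text{ is concave on the distributions over }\mathcal X\}.
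$$

The maximum exists because $H$ is strictly concave and limits of concave functions are concave. The next lemma explains the name. Every model determines a distribution, and any improvement in the likelihood of that distribution can be turned into an improvement of the auxiliary loss.

**Lemma 1.** *Suppose $\kappa>0$. For every model $q$ there is a distribution $Q_q$ of full support with the following property. For every $w:\mathcal X\to(0,\infty)$ with $\mathbb E_{Q_q}w=1$, some model $q^w$ satisfies*

$$
L_r(q^w;x)\le L_r(q;x)-\kappa\ln w(x)\qquad\text{for all }x. \tag{2}
$$

### 4.1 Label Complexity Analysis

**Upper Bound, Arbitrary Domains.** We begin with models that are nearly optimal for the auxiliary task.

**Theorem 2.** *Suppose $\kappa>0$. For every $(n,m)$-learner $A$, every $\gamma>0$ and every integer $k\ge0$, there is a downstream learner $B$ using $m+k$ labeled examples such that*

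$$
\mathrm{err}(B;q,\mathcal D)\le \mathrm{err}(A;P,\mathcal D)+\sqrt{\frac{n\gamma}{2\kappa(k+1)}} \tag{3}
$$

*for all $P$, all $\mathcal D$, and all models $q$ that are $\gamma$-optimal for $P$.*

The learner $B$ runs $A$ on a synthetic unlabeled sample. It draws this sample from $Q_q^n$, reweighted by performance on the $k$ additional examples. If $\gamma\le2\kappa\epsilon^2/n$, no additional labels are needed to come within $\epsilon$ of $A$. The same model serves all learners and all prediction tasks.

**Lower Bound, Same Domain.** On a small input space, the size of the space itself limits the number of labels needed. To state a lower bound for all $n$, we let each input carry a context tag. The *$t$-tagged task* has inputs $(j,x)\in[t]\times\mathcal X$, models $(\pi,q_1,\dots,q_t)$ with $\pi$ a positive distribution on $[t]$, and loss $L_r(q_j;x)-\kappa\ln\pi(j)$. Its likelihood content is again $\kappa$ (Appendix B.1). For $t=1$ it is the original task.

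**Theorem 3.** *For every auxiliary task and every $\kappa'>\kappa$ there is $\gamma_0>0$ such that the following holds. Let $0<\gamma\le\gamma_0$, $n\ge72\kappa'/\gamma$ and $k\le n/2000$. Consider the $t$-tagged task with $t=\lfloor n\gamma/(72\kappa')\rfloor$, binary labels and 0-1 loss. There is an $(n,0)$-learner $A$ such that every downstream learner $B$ with $k$ labeled examples has*

$$
\mathrm{err}(B;q,\mathcal D)\ge \mathrm{err}(A;\mathcal D_X,\mathcal D)+\frac1{300}\min\Big\{1,\sqrt{\frac{n\gamma}{\kappa'(k+1)}}\Big\}
$$

*for some $\mathcal D$ and some model $q$ that is $\gamma$-optimal for $\mathcal D_X$.*

This has two consequences. First, take $k=0$ and $72\le n\gamma/\kappa'<144$, so that there are no tags. The gap is at least $1/300$, so (3) cannot hold with $\kappa$ replaced by a constant larger than $10^7\kappa$. Thus **an auxiliary task admits a guarantee of the form (3) if and only if $\kappa>0$, and $\kappa$ is the best constant up to an absolute factor.**

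Second, suppose $\kappa>0$ and take $\kappa'=2\kappa$. For $\gamma\le\gamma_0$, $n\ge144\kappa/\gamma$ and $\epsilon<1/300$, Theorems 2 and 3 give the rate (1) for the tagged task in the same domain. The term $n$ appears because $n$ additional labeled examples can themselves serve as unlabeled data.

**Finite Model Classes, Unrealizable Data.** A model of bounded size may be far from $\Phi(P)$. We show that being nearly best in a suitable small class is enough.

**Theorem 4.** *Suppose $\kappa>0$ and some model has loss at most $\Lambda$ on every input. Fix $\gamma>0$, $k\ge0$ and a finite set $\mathcal A$ of $(n,m)$-learners. There are a class $\mathcal M$ of models and a penalty $\mathrm{pen}:\mathcal M\to[0,\infty)$, both independent of the data, with*

$$
\ln|\mathcal M|\le\Big(\frac{2\Lambda}{\gamma}+2\Big)\Big[\ln|\mathcal A|+(n+m+k+1)\ln(|\mathcal X||\mathcal Y|)\Big]
$$

*and the following property. Let $\hat P$ be the empirical distribution of $m_u$ examples from any $P$. Let $\hat q$ be any model that minimizes $L_r(q;\hat P)+\mathrm{pen}(q)$ over $\mathcal M$ to within $\gamma/2$. Then for every $A\in\mathcal A$ and every $\mathcal D$, the learner $B$ of Theorem 2 satisfies*

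$$
\mathbb E\,\mathrm{err}(B;\hat q,\mathcal D)\le \mathrm{err}(A;P,\mathcal D)+\sqrt{\frac{n\gamma}{2\kappa(k+1)}}+\frac{n^2}{2m_u}.
$$

*If $P$ is used in place of $\hat P$, the last term can be dropped.*

For example, $\mathcal A$ may consist of all circuits of a given size. One regularizer of polynomial capacity then competes with all of them, on all distributions. The class does not grow with $m_u$, so the result does not depend on memorizing the sample.

### 4.2 Computational Analysis

The models in Theorem 4 have short descriptions, but evaluating them may take exponential time. One might hope to avoid this with a better auxiliary task. We show that no black-box construction can do so. The result also covers losses on batches of $b$ inputs, such as contrastive losses. Functional regularization is the case $b=1$.

Let $\mathcal X=[t]\times[N]$, and call the first coordinate the tag. An oracle $O$ assigns a bit to each subset of $\mathcal X$ of size $b+1$. For $b=1$ it is a similarity function. A *black-box scheme with batch size $b$ and budget $s$* consists of:

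- models $q\in\{0,1\}^s$;
- a loss $L^O(q;x_1,\dots,x_b)$, which is the expected output of an algorithm with values in $[0,1]$ that makes at most $s$ queries to $O$;
- a downstream learner $B^O$ that makes at most $s$ queries, given a model, labeled examples and a test input.

The loss $L^O(q;P)$ averages over batches from $P^b$, and $\gamma$-optimality is relative to these $2^s$ models.

The benchmark $A^*$ uses no labels and one query. It takes the first $b$ unlabeled examples with the same tag as the test input, and outputs the value of $O$ on these points together with the test input. If this does not give $b+1$ distinct points, it outputs $0$.

**Theorem 5.** *Let $b,t,s\ge1$, $\gamma\in(0,1)$ and $N\ge Cb^3s^2/\gamma^3$, for an absolute constant $C$. For every black-box scheme with batch size $b$ and budget $s$, there are an oracle, a distribution $\mathcal D$ with binary labels, and a model $q$ that is $\gamma$-optimal for $\mathcal D_X$, such that:*

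1. *$A^*$ has error at most $0.01$ with $n=20bt$ unlabeled examples;*
2. *$B^O$ has error at least $0.45$ when given $q$ and $\lfloor t/20\rfloor$ labeled examples.*

Thus, for fixed $b$, either $s/\gamma$ is exponential in the input length $\log N$, or the scheme needs $\Omega(n)$ labels where the benchmark needs none. On the instances in the proof, a one-query loss with batch size $b+1$ succeeds at accuracy $\gamma=\Theta(t^{-b})$. In particular, efficient pairwise losses can solve problems that no efficient pointwise loss can.

### 4.3 Discussions

**Does pruning capture every benefit of unlabeled data?** In [2, 12], unlabeled data help by shrinking the set of candidate predictors before labels are seen. When $\kappa>0$, this mechanism can imitate any learner.

**Corollary 6.** *Suppose $\kappa>0$, $P=\mathcal D_X$, and $q$ is $\gamma$-optimal for $P$. Let $A$ be a deterministic $(n,m)$-learner whose output has loss at most $\alpha$ with probability at least $1/2$. From $q$ and $A$ alone one can draw a list of at most*

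$$
|\mathcal Y|^m\big\lceil e^{2(n+m)\gamma/\kappa+2}\ln(1/\delta)\big\rceil
$$

*predictors that contains one of loss at most $\alpha$ with probability at least $1-\delta$.*

**Is uniform convergence needed?** This question is raised in [12]. Theorem 4 uses no uniform convergence, and its unlabeled sample size $n^2/\epsilon$ involves no capacity term. Capacity matters there because it makes corrections available to the optimizer.

**What if something is known about the data?** Suppose $P$ is known to lie in a convex family $\mathcal P$ with more than one member. Theorems 2 and 3 then hold with concavity in Definition 1 required only on $\mathcal P$. In Theorem 3, the input distribution for each tag lies in $\mathcal P$ (Appendix A.4). A task with $\kappa=0$ can therefore still be useful on structured data.

**What is not claimed?** Our downstream learner uses the whole frozen model $(h,g)$, and is not a linear probe on $h$. Our lower bounds concern what a near-optimal loss guarantees. A particular optimizer may prefer useful models among those with similar loss.

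## 5 Applying the Characterization to Concrete Examples

### 5.1 Auto-encoders

If one auto-encoder reconstructs two distinct inputs exactly, then $\Phi$ vanishes on their mixtures, so $\kappa=0$. This includes the linear auto-encoders of [12] with at least two hidden units. In this case the proof of Theorem 3 allows $\kappa'=25\gamma$ for every $\gamma>0$. However small $\gamma$ is, the tagged task then needs $\Omega(n)$ additional labels.

Variational auto-encoders behave differently. Their loss is at least the negative log-likelihood of their generative model. With unrestricted decoders, equality is attained for every positive distribution by a decoder that ignores the code and an encoder equal to the prior. Hence $\Phi=H$ and $\kappa=1$.

### 5.2 Masked Self-supervision

Let $\mathcal X=\Sigma^d$. A masking scheme is a distribution $\mu$ over pairs $(I,J)$ of disjoint subsets of $[d]$, where $I$ is visible and $J\neq\emptyset$ is predicted. Models are tables of positive conditional distributions, which need not be consistent with each other. The loss is

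$$
L_r(q;x)=\mathbb E_{(I,J)\sim\mu}\big[-\ln q_{I,J}(x_J\mid x_I)\big].
$$

A *cut* is an upward closed family $\Gamma$ of subsets of $[d]$ that contains $[d]$ but not $\emptyset$. Its weight is $\mu\{I\notin\Gamma,\ I\cup J\in\Gamma\}$.

**Theorem 7.** *For every masking scheme and alphabet, the minimum cut weight is at most $\kappa$, and $\kappa\le\mu\{I=\emptyset\}$. For all sufficiently large alphabets, $\kappa$ equals the minimum cut weight. If a minimum cut has the form $\{I:|I|\ge i\}$, then $|\Sigma|\ge2d$ suffices.*

Every maximal chain of subsets crosses every cut exactly once. Next-token prediction therefore has $\kappa=1/d$. So does prediction in a uniformly random order, which is the objective of masked diffusion. If instead each non-target token is hidden independently with probability $p<1$, then $\kappa\le p^{d-1}$. By (1), masking at a fixed rate needs exponentially more accurate pre-training for the same distribution-free guarantee.

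### 5.3 Next-token Prediction with Efficient Models

By Theorem 5, an efficient black-box guarantee needs some hypothesis. A condition on the pre-training loss alone is enough. Let a model be a circuit that maps a prefix to positive integer weights for the next token. It defines a distribution $Q$, and its loss is $-\frac1d\ln Q(x)$. Let $\Phi_s(P)$ be the least loss of a circuit of size at most $s$.

**Theorem 8.** *For $\epsilon\in(0,1]$ there is $s'=\mathrm{poly}(s,n,d,|\Sigma|,1/\epsilon)$ with the following property. Suppose $q$ has size at most $s$ and*

$$
L_r(q;P)\le\Phi_{s'}(P)+\frac{\epsilon^2}{nd}.
$$

*Let $A$ be any $(n,m)$-learner whose predictions are computed from its samples and the test input by a randomized circuit of size at most $s$. Then, under 0-1 loss, $\mathrm{err}(A;Q,\mathcal D)\le\mathrm{err}(A;P,\mathcal D)+\epsilon$ for every $\mathcal D$.*

For instance, suppose the loss follows a scaling law: $q$ has loss at most $E+cs^{-\alpha}$, and no circuit of size $s'$ has loss below $E$. Then samples from $q$ can replace $\lfloor\epsilon^2s^\alpha/(cd)\rfloor$ unlabeled examples for all such learners. The floor $E$ may be far above the entropy of the data.

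## 6 Conclusion

We have shown that the distribution-free value of an auxiliary task is determined by its likelihood content, with matching bounds on label complexity. Polynomial capacity is enough to realize this value, while efficient black-box computation is not. Two questions remain open: which tasks give such guarantees to linear probes, and whether Theorem 5 has an analogue without oracles.

# Appendix

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

We use the following form of Fenchel duality [17, Theorem 31.1]. Suppose a finite concave function lies below a finite convex function on their common domain, and the relative interiors of their domains meet. Then some affine function lies above the first and below the second, on their respective domains.

The concave function $\Phi-\kappa H$ lies below the convex function $L_r(q;\cdot)-\kappa H$. Affine functions on the simplex are linear, so there is $\psi\in\mathbb R^{\mathcal X}$ with

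$$
\Phi(P)-\kappa H(P)\le\mathbb E_P\psi\le L_r(q;P)-\kappa H(P)\qquad\text{for all }P. \tag{4}
$$

Put $u(x)=(L_r(q;x)-\psi(x))/\kappa$, $Z=\sum_xe^{-u(x)}$ and $Q=Q_q=e^{-u}/Z$. The second inequality in (4) at $P=Q$ gives $\mathbb E_Qu\ge H(Q)=\mathbb E_Qu+\ln Z$. Hence $Z\le1$, and

$$
L_r(q;x)\ge\psi(x)-\kappa\ln Q(x)\qquad\text{for all }x. \tag{5}
$$

Given $w$, let $v=\psi-\kappa\ln(wQ)$. Since $wQ$ is a distribution, the first inequality in (4) gives

$$
\mathbb E_Pv\ge\mathbb E_P\psi+\kappa H(P)\ge\Phi(P)\qquad\text{for all }P.
$$

If $v\notin\mathcal V$, a hyperplane strictly separates $v$ from $\mathcal V$. Its normal is nonnegative because $\mathcal V$ is upward closed. Normalizing it gives a distribution $P$ with $\mathbb E_Pv<\Phi(P)$, a contradiction. So some model $q^w$ has loss at most $v$ at every input, and (5) yields (2). ∎

### A.2 Proof of Theorem 2

We prove a stronger statement that also serves for Theorem 4. Fix a choice of $Q_q$ and $q^w$ for all $q$ and $w$, and write $Q=Q_q$. For $F:\mathcal X^n\to\mathbb R$, define

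$$
W_j(x_1,\dots,x_j)=\mathbb E_{x_{j+1},\dots,x_n\sim Q}\,e^{F(x_1,\dots,x_n)},\qquad
w_{x_{<j}}(x)=\frac{W_j(x_{<j},x)}{W_{j-1}(x_{<j})}.
$$

Each $w=w_{x_{<j}}$ is positive and has $\mathbb E_Qw=1$. We call the corresponding models $q^w$ the *$F$-corrections* of $q$. There are fewer than $|\mathcal X|^n$ of them. By telescoping,

$$
F(x_1,\dots,x_n)-\ln\mathbb E_{Q^n}e^F=\sum_{j=1}^n\ln w_{x_{<j}}(x_j). \tag{6}
$$

**Lemma 9.** *If no $F$-correction of $q$ has loss below $L_r(q;P)-\gamma$ on $P$, then*

$$
\mathbb E_{P^n}F\le\ln\mathbb E_{Q^n}e^F+n\gamma/\kappa .
$$

*Proof.* By (2), each $w=w_{x_{<j}}$ satisfies $\kappa\,\mathbb E_P\ln w\le L_r(q;P)-L_r(q^w;P)\le\gamma$. Take expectations in (6) under $P^n$, conditioning the $j$th term on $x_{<j}$. ∎

Let $K=n\gamma/\kappa$ and $\eta=\sqrt{8K/(k+1)}$. Let $a(U,S,z)\in[0,1]$ be the loss of $A(U,S)$ on the labeled example $z$, averaged over the randomness of $A$. The *tests of $A$* are the functions

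$$
F(U)=-\eta\sum_{i=1}^{k+1}a(U,S,z_i), \tag{7}
$$

indexed by the $m+k+1$ labeled examples $S,z_1,\dots,z_{k+1}$. Call $q$ *stable for $(A,P)$* if the hypothesis of Lemma 9 holds for every test of $A$. A $\gamma$-optimal model is stable. We prove (3) for all stable models.

The learner $B$ splits its sample into $S$ and $z_1,\dots,z_k$. It picks $i$ uniformly from $\{0,\dots,k\}$, draws $U$ from

$$
\pi_i(U)=\frac1{Z_i}Q^n(U)\exp\Big(-\eta\sum_{l\le i}a(U,S,z_l)\Big),
$$

and outputs $A(U,S)$. Here $Z_i$ is the normalizing constant, and $Z_0=1$.

For the analysis, draw one more example $z_{k+1}$. Hoeffding's lemma gives

$$
\ln\frac{Z_{i+1}}{Z_i}\le-\eta\,\mathbb E_{U\sim\pi_i}a(U,S,z_{i+1})+\frac{\eta^2}8 .
$$

Lemma 9 applied to (7) gives $\ln Z_{k+1}\ge\mathbb E_{P^n}F-K$. Summing over $i$ and combining,

$$
\sum_{i=0}^k\mathbb E_{U\sim\pi_i}a(U,S,z_{i+1})\le\sum_{i=1}^{k+1}\mathbb E_{U\sim P^n}a(U,S,z_i)+\frac K\eta+\frac{(k+1)\eta}8 .
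$$

The example $z_{i+1}$ is independent of $S$ and $\pi_i$. Taking expectations and dividing by $k+1$ gives

$$
\mathrm{err}(B;q,\mathcal D)\le\mathrm{err}(A;P,\mathcal D)+\frac K{\eta(k+1)}+\frac\eta8 .
$$

The last two terms sum to $\sqrt{K/(2(k+1))}$. ∎

### A.3 Proof of Theorem 4

Let $\mathcal M_0=\{q_0\}$, where $q_0$ has loss at most $\Lambda$. Obtain $\mathcal M_{i+1}$ from $\mathcal M_i$ by adding all $F$-corrections of its members, for all tests $F$ of all $A\in\mathcal A$. Then

$$
|\mathcal M_{i+1}|\le|\mathcal M_i|\cdot|\mathcal A|\,(|\mathcal X||\mathcal Y|)^{m+k+1}|\mathcal X|^n .
$$

Take $\mathcal M=\mathcal M_T$ with $T=\lfloor2\Lambda/\gamma\rfloor+2$, which gives the size bound. Let the depth of $q$ be the least $i$ with $q\in\mathcal M_i$, and put $\mathrm{pen}(q)=\frac\gamma2\,\mathrm{depth}(q)$.

Losses are nonnegative, so comparison with $q_0$ shows that $\mathrm{pen}(\hat q)\le\Lambda+\gamma/2$. Thus $\hat q$ has depth at most $T-1$. Each of its corrections $q'$ therefore lies in $\mathcal M$, with penalty at most $\mathrm{pen}(\hat q)+\gamma/2$. Comparison with $q'$ gives $L_r(\hat q;\hat P)\le L_r(q';\hat P)+\gamma$. So $\hat q$ is stable for $(A,\hat P)$, and (3) holds with $\hat P$ in place of $P$.

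A draw from $\hat P^n$ selects $n$ indices from $[m_u]$ with replacement. They are distinct except with probability at most $n^2/(2m_u)$. Given distinct indices, and averaging over the unlabeled sample, the selected points have law $P^n$. Hence

$$
\mathbb E\,\mathrm{err}(A;\hat P,\mathcal D)\le\mathrm{err}(A;P,\mathcal D)+n^2/(2m_u).
$$

For the population loss this last step is not needed. ∎

### A.4 Proofs for Section 4.3

*Proof of Corollary 6.* Let $G$ be the set of tuples $(U,x_1,\dots,x_m)$ for which some labeling of $x_1,\dots,x_m$ makes $A$ output a predictor of loss at most $\alpha$. Then $P^{n+m}(G)\ge1/2$. Put $K=(n+m)\gamma/\kappa$ and $p=Q_q^{n+m}(G)$. Lemma 9, with $n+m$ coordinates and $F=(2K+2)\mathbf 1_G$, gives

$$
K+1\le\ln(1+pe^{2K+2})+K.
$$

So $p\ge e^{-2K-2}$. Draw $\lceil e^{2K+2}\ln(1/\delta)\rceil$ tuples from $Q_q^{n+m}$, and list the outputs of $A$ on all their labelings. Some tuple lies in $G$ with probability at least $1-\delta$. ∎

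*Convex families.* Delete the inputs that have probability zero throughout $\mathcal P$. The relative interior of $\mathcal P$ then meets that of the simplex. Duality gives (4), with the first inequality on $\mathcal P$ and the second everywhere, so (5) still holds. Together they give

$$
L_r(q;P)-\Phi(P)\ge\kappa\,\mathrm{KL}(P\|Q_q)\qquad\text{for }P\in\mathcal P.
$$

For $\gamma$-optimal $q$, the conclusion of Lemma 9 now follows from the Donsker–Varadhan inequality $\mathbb E_{P^n}F\le\ln\mathbb E_{Q^n}e^F+n\,\mathrm{KL}(P\|Q)$. The proof of Theorem 2 uses nothing else. The proof of Theorem 3 uses only one segment on which concavity fails, and we take that segment in $\mathcal P$.

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 3

We first check the likelihood content of the tagged task. Its optimal loss $\Phi_t$ satisfies

$$
\Phi_t(P)-\kappa H(P)=\sum_jP(j)\,(\Phi-\kappa H)\big(P(\cdot\mid j)\big).
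$$

Each summand is the perspective of a concave function, so the content is at least $\kappa$. Restricting to one tag shows that it is at most $\kappa$.

For distributions $R_0,R_1$ with midpoint $R$, and a function $G$ on distributions, write

$$
J_G=G(R)-\frac{G(R_0)+G(R_1)}2,\qquad \Delta=\sum_{x:R(x)>0}\frac{(R_0(x)-R_1(x))^2}{R_0(x)+R_1(x)} .
$$

Call the pair *violating* if $J_\Phi<\kappa'J_H$.

**Lemma 10.** *A violating pair exists. If one has $\Delta=\Delta_0$, then for every $\lambda\in(0,\Delta_0]$ there is one with $\lambda/6\le\Delta\le\lambda$.*

*Proof.* The function $\Phi$ is upper semicontinuous as an infimum of linear functions. It is lower semicontinuous as a finite concave function on a polytope [17, Theorem 10.2]. Thus $G=\Phi-\kappa'H$ is continuous. It is not concave, so it is not midpoint concave, and a violating pair exists.

Let $G_0,\dots,G_4$ be the values of $G$ at five equally spaced points from $R_0$ to $R_1$. Then

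$$
2G_2-G_0-G_4=(2G_1-G_0-G_2)+2(2G_2-G_1-G_3)+(2G_3-G_2-G_4).
$$

The left side is negative, so one of the three half-length pairs is violating. Passing to that pair divides each numerator in $\Delta$ by $4$, and multiplies each denominator by a factor in $[1/2,3/2]$. Hence $\Delta$ is multiplied by a factor in $[1/6,1/2]$. Repeat until $\Delta\le\lambda$ for the first time. ∎

Set $\gamma_0=\kappa'\min\{\Delta_0,1/25\}$ and $\lambda=\gamma/\kappa'$, and take the pair given by Lemma 10. For the two point masses in Section 5.1, $\Delta_0=2$, so $\gamma_0=\kappa'/25$ as claimed there.

**A model that hides the distribution.** Since KL divergence is at most $\chi^2$ divergence,

$$
J_H=\tfrac12\mathrm{KL}(R_0\|R)+\tfrac12\mathrm{KL}(R_1\|R)\le\Delta/2 .
$$

Hence $J_\Phi<\gamma/2$. Choose $q_*$ with $L_r(q_*;R)\le\Phi(R)+\gamma/2-J_\Phi$. Its excess losses on $R_0$ and $R_1$ are nonnegative and average to at most $\gamma/2$. So it is $\gamma$-optimal for both.

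For $\theta\in\{0,1\}^t$, define $\mathcal D_\theta$ as follows. The tag $j$ is uniform and $x\sim R_{\theta_j}$. The label equals $\theta_j$ with probability $(1+\rho)/2$, independently of $x$, where

$$
\rho^2=\min\{1,\ t/(25(k+1))\}.
$$

The single model $q=(\text{uniform},q_*,\dots,q_*)$ is $\gamma$-optimal for the marginals of all $\mathcal D_\theta$. The error of any learner is $(1-\rho)/2$ plus $\rho$ times the probability that its prediction differs from $\theta_j$. Note that $n\lambda/144\le t\le n\lambda/72$.

**The benchmark.** The affinity $\sum\sqrt{pp'}$ of two distributions is multiplicative over products. Let $1-\omega$ be the affinity of $R_0$ and $R_1$. Since $p+p'\le(\sqrt p+\sqrt{p'})^2\le2(p+p')$, we have $\Delta/4\le\omega\le\Delta/2$. Hence $\lambda/24\le\omega\le\lambda/2$.

The learner $A$ estimates $\theta_j$ by a likelihood ratio test on the unlabeled examples with tag $j$. When only $\theta_j$ changes, the two laws of the unlabeled sample have affinity $(1-\omega/t)^n$. This bounds the error of the test under either hypothesis, and it is at most $e^{-3}<0.05$.

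**The downstream learner.** Let $\theta$ be uniform. Condition on the test tag $j$ and on the other coordinates of $\theta$. The model $q$ is fixed. Between the two values of $\theta_j$, each labeled example has affinity

$$
1-\frac{1-(1-\omega)\sqrt{1-\rho^2}}t\ge1-\frac{\omega+\rho^2}t,
$$

and the test input has affinity $1-\omega$. The total affinity is therefore at least

$$
1-\frac{k\omega}t-\frac{k\rho^2}t-\omega\ge1-0.036-0.04-0.02>0.9 .
$$

The total variation distance is thus at most $\sqrt{1-0.9^2}<0.44$. So $B$ mispredicts $\theta_j$ with probability at least $0.28$.

For some $\theta$, the errors of $B$ and $A$ therefore differ by at least $\rho/5$. Finally, $t\ge n\lambda/144$ gives $\rho\ge\frac1{60}\min\{1,\sqrt{n\lambda/(k+1)}\}$. ∎

### B.2 Proof of Theorem 5

We repeatedly move the data to a fresh set of points that the current optimal model cannot distinguish from the previous set. That model can cease to be nearly optimal only if the optimal loss drops, and this can happen only a bounded number of times.

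Set $\beta=\gamma/500$ and $M=\lceil4b^2s/\beta^2\rceil$. For a large enough constant $C$,

$$
N\ge M\Big(2+\frac{1+s(b+1)}\beta\Big). \tag{8}
$$

**Instances.** Let $\theta=(\theta^1,\dots,\theta^l)$ be a sequence of vectors in $\{0,1\}^t$. Choose disjoint *layers* $C_1,\dots,C_l\subset\mathcal X$ uniformly at random, each with exactly $M$ points of each tag. Suppose all points of a $(b+1)$-set have tag $j$ and lie in layers. Then the oracle returns $\theta^i_j$, where $i$ is the least index of a layer that the set meets. On all other sets it returns $0$.

Inputs are uniform on the last layer, and an input with tag $j$ has label $\theta^l_j$. The learner $A^*$ is correct whenever it finds $b+1$ distinct points. The number of unlabeled examples with the test tag is binomial with mean $20b$. By a Chernoff bound and a union bound over collisions, the error of $A^*$ is at most $e^{-9}+(b+1)^2/M<0.01$ on every instance.

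**Choosing the sequence.** Let $v(\theta)\in[0,1]$ be the minimum loss over models, averaged over the random layers. Start with any one vector. As long as appending some vector lowers $v$ by more than $\beta$, append it. This stops at a sequence $\theta$ of length $l\le1+1/\beta$ with

$$
v(\theta,\sigma)\ge v(\theta)-\beta\qquad\text{for all }\sigma\in\{0,1\}^t. \tag{9}
$$

By (8), there is room for all the layers involved.

Draw $C_1,\dots,C_l$ and one more layer $C'$. Let $P$ and $P'$ be uniform on $C_l$ and $C'$. Let $O$ be the oracle for $\theta$, and let $O_\sigma$ be the oracle for $(\theta,\sigma)$ with last layer $C'$. Let $q$ be the lexicographically first minimizer of $L^O(\cdot\,;P)$. It depends only on $C_1,\dots,C_l$.

**The new layer is hidden.** Let $Z$ be a possibly empty tuple of independent draws from $P'$. Let $O_\sigma[Z]$ be the oracle obtained from $O_\sigma$ by shrinking the last layer to the points of $Z$. Consider an algorithm with $s$ queries whose input is conditionally independent of $C'$, given $C_1,\dots,C_l$, $\sigma$ and $Z$. Then

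$$
\Pr\big[\text{its runs with }O_\sigma\text{ and with }O_\sigma[Z]\text{ differ}\big]\le\beta. \tag{10}
$$

Indeed, under this conditioning $C'$ is uniform among the admissible layers containing $Z$, and the run with $O_\sigma[Z]$ is independent of $C'$. Its queries involve at most $s(b+1)$ points. Each point outside $Z$ lies in $C'$ with probability at most $M/(N-lM)$. The two oracles agree on sets that avoid $C'\setminus Z$. A union bound and (8) give (10).

**The old model remains nearly optimal.** Let $\bar O=O_{\theta^l}$. This oracle depends on $C_l$ and $C'$ only through their union. Match the points of $C_l$ and $C'$ uniformly at random within each tag. Condition on the earlier layers and on the unordered pairs. Then $\bar O$ is fixed, and the split into $C_l$ and $C'$ is given by $tM$ independent fair coins.

For a fixed model $q'$, the difference $L^{\bar O}(q';P')-L^{\bar O}(q';P)$ has mean zero. Flipping one coin changes it by at most $2b/(tM)$. By the bounded differences inequality, it is sub-Gaussian with variance proxy $b^2/(tM)$. Taking the maximum over the $2^s$ models,

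$$
\mathbb E\max_{q'}\big[L^{\bar O}(q';P')-L^{\bar O}(q';P)\big]\le b\sqrt{\frac{2s\ln2}{tM}}\le\beta. \tag{11}
$$

For every $\sigma$ we now have

$$
\begin{aligned}
\mathbb E\,L^{O_\sigma}(q;P')&\le\mathbb E\,L^{\bar O}(q;P')+2\beta\\
&\le\mathbb E\,L^{\bar O}(q;P)+3\beta\\
&\le\mathbb E\,L^{O}(q;P)+4\beta\\
&\le v(\theta,\sigma)+5\beta .
\end{aligned}
$$

The first line applies (10) twice, with $Z$ the batch. A batch contains no $(b+1)$-set, so $O_\sigma[Z]=\bar O[Z]$. The second line is (11). The third is (10) with $Z$ empty. The fourth uses $\mathbb E\,L^O(q;P)=v(\theta)$ and (9).

So the expected excess loss of $q$ on the instance $(O_\sigma,P')$ is at most $5\beta$. By Markov's inequality, $q$ is $\gamma$-optimal there with probability at least $0.99$.

**The old model does not help.** Let $\sigma$ be uniform and independent of the layers. Let $Z$ consist of the labeled inputs and the test input. With probability at least $0.95$, the test tag $j$ occurs in no labeled example. On this event, the model $q$, the labeled sample, the test input and the oracle $O_\sigma[Z]$ are jointly independent of the test label $\sigma_j$. With that oracle, $B$ then errs with probability $1/2$.

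By (10), the average error of $B^{O_\sigma}$ is at least $0.475-\beta$. The instances on which $q$ is not $\gamma$-optimal contribute at most $0.01$ to this average. Hence on some instance $q$ is $\gamma$-optimal and the error is at least $0.45$. ∎

*Batch size $b+1$ suffices on these instances.* Let a model be a guess $\hat\sigma\in\{0,1\}^t$ of the labels. Charge loss $1$ when the batch consists of distinct points with a common tag $j$ and the oracle's answer differs from $\hat\sigma_j$. The minimum loss is $0$. The loss of $\hat\sigma$ is at least $t^{-b}/2$ times its fraction of wrong coordinates. So a $\gamma$-optimal model has prediction error at most $2\gamma t^b$.

## C Proofs for the Concrete Examples

### C.1 Proof of Theorem 7

Write $H_I$ for the entropy of $x_I$ under $P$. Optimizing each conditional separately gives $\Phi=\sum_{I,J}\mu(I,J)(H_{I\cup J}-H_I)$.

**Lower bound on $\kappa$.** Form a network on the subsets of $[d]$, with source $\emptyset$ and sink $[d]$. It has an arc $I\to I\cup J$ of capacity $\mu(I,J)$, and an arc $I\to I'$ of infinite capacity whenever $I'\subsetneq I$. Its finite cuts are exactly those whose sink side is upward closed. By the max-flow min-cut theorem [10], there is a flow $f$ whose value $c$ is the minimum cut weight.

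By flow conservation, the sum over all arcs of $f\cdot(H_{\rm head}-H_{\rm tail})$ equals $cH$. Therefore

$$
\Phi-cH=\sum_{I,J}\big(\mu(I,J)-f(I\to I\cup J)\big)(H_{I\cup J}-H_I)+\sum_{I'\subsetneq I}f(I\to I')(H_I-H_{I'}).
$$

This is a nonnegative combination of conditional entropies, each of which is concave in $P$. Hence $\kappa\ge c$.

**Upper bound on $\kappa$.** Fix a cut $\Gamma$ of weight $c_\Gamma$. We encode a secret bit $\sigma$ as a random $x\in\Sigma^d$, so that $x_I$ determines $\sigma$ when $I\in\Gamma$ and is independent of $\sigma$ otherwise. Such encodings exist in the three cases needed:

- For general $\Gamma$, give the members of each minimal set of $\Gamma$ uniform bits with parity $\sigma$, independently across minimal sets [15]. Each coordinate holds at most $2^d$ bits.
- For a threshold cut, use Shamir's scheme [19] over a prime field of size in $(d,2d]$.
- For the cut of all nonempty sets, repeat $\sigma$ in every coordinate. This works over every alphabet, and the cut has weight $\mu\{I=\emptyset\}$.

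Let $P_p$ be the law of $x$ when $\sigma$ is Bernoulli with mean $p$. It is affine in $p$. Under $P_p$,

$$
H_I=H(x_I\mid\sigma)+H(\sigma)\,\mathbf 1[I\in\Gamma],
$$

and the first term is affine in $p$. So $(\Phi-\kappa H)(P_p)$ is an affine function of $p$ plus $(c_\Gamma-\kappa)H(\sigma)$. It is concave, while $H(\sigma)$ is strictly concave in $p$. This forces $\kappa\le c_\Gamma$. ∎

### C.2 Proof of Theorem 8

Suppose the conclusion fails. By averaging, we can fix the labeled sample, the test example and the random bits of $A$ so that

$$
\mathbb E_{P^n}T-\mathbb E_{Q^n}T>\epsilon ,
$$

where $T(U)$ indicates that $A$ is correct with unlabeled sample $U$. The function $T$ has a circuit of size $O(s)$.

Put $F=4\epsilon T$. Hoeffding's lemma gives $\ln\mathbb E_{Q^n}e^F\le\mathbb E_{Q^n}F+2\epsilon^2$, so $\mathbb E_{P^n}F-\ln\mathbb E_{Q^n}e^F>2\epsilon^2$. The identity (6) holds for any $Q$. It gives an index $j$ and inputs $x_{<j}$ such that $w=w_{x_{<j}}$ has

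$$
\mathbb E_P\ln w>2\epsilon^2/n .
$$

For a token prefix $u$, a *rollout* fixes the first $j-1$ inputs to $x_{<j}$, completes $u$ to the $j$th input using $q$, and draws the remaining inputs from $Q$. It returns $e^F\in[1,e^4]$. Let $V(u)$ be its mean. Then

$$
V(u)=\sum_{a\in\Sigma}q(a\mid u)V(ua),\qquad w(x)=V(x)/V(\emptyset).
$$

Let $\hat V$ be the average of $M=\lceil e^8nd/\epsilon^2\rceil$ independent rollouts, and define

$$
q'(a\mid u)\propto q(a\mid u)\hat V(ua).
$$

We implement the rollouts with polynomially many fair bits and a dyadic approximation of $e^{4\epsilon}$ in $[1,e^4]$. This can be done with $|\mathbb E\hat V-V|\le\xi:=\epsilon^2/(4nd)$ at every prefix.

On $[1,\infty)$, the logarithm is $1$-Lipschitz and has second derivative at least $-1$. Taylor's theorem and Jensen's inequality give, respectively,

$$
\mathbb E\ln\hat V(ua)\ge\ln V(ua)-\xi-\frac{e^8}{2M},\qquad
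\mathbb E\ln\sum_aq(a\mid u)\hat V(ua)\le\ln V(u)+\xi .
$$

Let $Q'$ be the distribution defined by $q'$. Summing over the $d$ positions of any $x$,

$$
\mathbb E\ln\frac{Q'(x)}{Q(x)}\ge\ln w(x)-2d\xi-\frac{de^8}{2M}\ge\ln w(x)-\frac{\epsilon^2}n .
$$

Average over $x\sim P$, and fix the random bits so that $\mathbb E_P\ln(Q'/Q)>\epsilon^2/n$. After clearing denominators, $q'$ is a circuit with positive integer weights, of size at most $s'=\mathrm{poly}(s,n,d,|\Sigma|,1/\epsilon)$. Its loss is below $L_r(q;P)-\epsilon^2/(nd)$, which contradicts the hypothesis. ∎
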